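\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\title{\LARGE \bf Short Proofs of Competitive Bounds for Perimeter Defense using a Turret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A turret with finite range and positive service time defends a conical perimeter against at most $N\geq 2$ intruders that are released over time. Bajaj, Bopardikar, Von Moll, Torng and Casbeer identified a range of intruder speeds in which deterministic online algorithms are at best $(N-1)$-competitive. For a turret that cannot rotate through a full circle, we prove this limit on their entire range with one decoy and one burst of intruders. We then show that the optimal ratio on this range is $N-1$, $N$ or infinite, and determine which value occurs. Thus their stated equality with $N-1$ holds only under an additional condition. With full rotation, we show that even the lower bound requires a smaller range. We also prove that their two algorithms are $1$- and $2$-competitive in the original parameter regimes, each by a short argument that uses no lemmas.
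\end{abstract}

\section{Introduction}
This work revisits the online perimeter defense problem of Bajaj, Bopardikar, Von Moll, Torng and Casbeer \cite{turret}. Intruders appear on the outer arc of a cone and travel toward its apex, where a turret is placed. The turret turns at a bounded rate and must hold still for a fixed time to make each capture.

Perimeter defense has often been studied through differential games \cite{isaacs}; see \cite{review} for a survey. When arrivals are not known in advance, it is closer to online routing with deadlines. Guti\'errez, Krumke, Megow and Vredeveld \cite{moles} showed that on a line no deterministic algorithm for such a routing problem has a constant competitive ratio. Azar and Vardi \cite{azar} included service times and related the attainable ratio to the diameter of the space and the length of the time windows.

Competitive analysis \cite{sleator} was applied to a mobile defender on a line in \cite{line} and in a cone in \cite{cone}. These papers use an adversary that releases a stream of intruders at one end and then a burst at the other. They also analyze algorithms that sweep, or that compare two sides and serve the larger. The work \cite{turret} adapts these ideas to a turret. Its central online result is the fundamental limit $N-1$ \cite[Thm.~IV.1]{turret}, which it complements with a $1$-competitive and a $2$-competitive algorithm \cite[Thms.~IV.3, IV.7]{turret}. We know of no other proofs of these three results.

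Our general contribution is a short, self-contained proof of each. For the fundamental limit, we remove the stream. This also removes its spacing argument and the two cases for the offline algorithm, which now visits a single angle. A single decoy followed by a burst was used against the first-come-first-served rule in \cite[Lemma~2]{line}. Here the commitment to a service interval makes it work against every deterministic algorithm.

For the algorithms, we begin by observing that a run with few captures spends little time standing still. The count is capped in a similar way in the last step of the analysis in \cite[Cor.~IV.6]{turret}. Using the cap first replaces a three-case lemma on balanced inputs, and two corollaries, by one argument for all inputs.

Two points in the statement of \cite[Thm.~IV.1]{turret} need correction. First, it is written as an equality, although its proof and the introduction of that paper concern a lower bound. The equality is false on part of the stated range. We prove the lower bound on the whole range and the equality exactly where it is true. Second, if the environment is a full disk and the turret rotates freely, the lower bound itself can fail on that range. We give a counterexample and a corrected range. The offline results of \cite{turret} are not treated here.

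This paper is organized as follows. Section~\ref{sec:problem} gives the model. Section~\ref{sec:results} proves the fundamental limit and analyzes the algorithms, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:problem}
We recall the model of \cite{turret} and express it in units of time.

\subsection{Model}
The environment is a cone of radius $1$ with angles in $[-\theta,\theta]$, where $0<\theta\leq\pi$. The perimeter has radius $\rho<1$. Intruder $j$ is released at time $t_j\geq0$ at radius $1$ and angle $\theta_j$, and moves radially inward with speed $v>0$. We number the intruders in order of release.

The turret has range $r\in[\rho,1]$, service time $\Delta>0$ and initial heading $0$. Its heading stays in $[-\theta,\theta]$, and turning from $\alpha$ to $\beta$ takes time at least $|\alpha-\beta|/\omega$. For $\theta=\pi$, the headings $\pm\pi$ are distinct ends. A freely rotating turret is considered only where this is stated. Set
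\[
h=\frac{\theta}{\omega},\qquad E=\frac{1-r}{v},\qquad D=\frac{1-\rho}{v}.
\]
The turret crosses the environment in time $2h$. Intruder $j$ enters its range at time $t_j+E$ and reaches the perimeter at time $t_j+D$.

To capture $j$, the turret \emph{locks on} it at some time $s$ and holds heading $\theta_j$ during $[s,s+\Delta]$. The capture occurs at time $s+\Delta$, and requires
\[
t_j+E\leq s+\Delta\leq t_j+D .
\]
A lock serves one intruder and cannot be interrupted.

\subsection{Problem statement}
A problem instance is $\mathcal P=(\theta,\rho,v,\omega,r,N,\Delta)$ with $N\geq2$. An input is a list of at most $N$ intruders. An \emph{online algorithm} is deterministic, knows $\mathcal P$, and can see or lock on an intruder only from its release time onward. The \emph{offline} turret knows the whole input. As in the proof of \cite[Thm.~IV.1]{turret}, it may begin a lock before the release of its target.

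\begin{definition}[Competitive Ratio]
For an online algorithm $\mathcal A$, let $c_{\mathcal A}$ be the supremum of the optimal offline number of captures divided by the number of captures of $\mathcal A$. The supremum is over inputs with a positive numerator, and a zero denominator gives $\infty$. We call $\mathcal A$ $c$-competitive if $c_{\mathcal A}\leq c$, and we set $c(\mathcal P)=\inf_{\mathcal A}c_{\mathcal A}$.
\end{definition}

\textbf{Problem Statement:} \textit{Bound $c(\mathcal P)$ from below, and find parameter regimes in which specific online algorithms have small competitive ratios.}

\section{Fundamental Limit and Algorithms}\label{sec:results}
We first prove the lower bound and determine when it is attained. We then turn to the two algorithms of \cite{turret}.

\subsection{Fundamental Limits}
The speed range of \cite[Thm.~IV.1]{turret} is
\[
\frac{\omega(1-\rho)}{2\Delta\omega+2\theta}<v\leq\frac{r-\rho}{(N-2)\Delta},
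\]
with no upper bound when $N=2$. The other hypothesis of that theorem only ensures that this interval is nonempty. In our notation the range is
\begin{equation}\label{eq:regime}
D<2h+2\Delta,\qquad D-E\geq(N-2)\Delta .
\end{equation}

\begin{theorem}\label{thm:limit}
If \eqref{eq:regime} holds, then every online algorithm loses an intruder on some input, and $c(\mathcal P)\geq N-1$.
\end{theorem}
\begin{proof}
Fix an online algorithm $\mathcal A$. Release one intruder, the \emph{decoy}, at angle $\theta$ at time $t_1=h+\Delta$. The offline turret can capture it, so if $\mathcal A$ does not, then $c_{\mathcal A}=\infty$. Otherwise, let $s\geq t_1$ be the start of the lock that captures it. Form a second input by adding a \emph{burst} of $N-1$ intruders at angle $-\theta$, released at any time $b$ with
\begin{equation}\label{eq:burst}
s<b<s+2h+2\Delta-D .
\end{equation}

The two inputs agree through time $s$, so $\mathcal A$ again locks on the decoy at $s$. To capture a burst intruder, it must finish this lock, cross the environment and complete another lock. This takes until $s+2h+2\Delta>b+D$, which is too late. Hence $\mathcal A$ captures only the decoy.

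The offline turret goes straight to $-\theta$ and captures the whole burst, at the times $b+D-i\Delta$ for $0\leq i\leq N-2$. By \eqref{eq:regime} these times are at least $b+E$. In particular, its first lock starts no earlier than $b-\Delta>h$, when it has already arrived. Thus $c_{\mathcal A}\geq N-1$.
\end{proof}

\begin{remark}
The stream of \cite{turret} is useful only if inputs must have \emph{exactly} $N$ intruders. In that variant, release up to $N$ decoys, $D+2h+\Delta$ apart, until $\mathcal A$ locks on one, and use all remaining intruders as the burst. Then $\mathcal A$ captures at most one intruder. The offline turret captures the earlier decoys and the burst, which is at least $N-1$ in total.
\end{remark}

This completes the proof of the fundamental limit. The next result goes beyond the argument of \cite{turret}, and shows that the same two inputs give the exact ratio.

\begin{theorem}\label{thm:exact}
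Suppose that \eqref{eq:regime} holds, and let $\eta=h-E-(N-3)\Delta$. Then
\[
c(\mathcal P)=
\begin{cases}
N-1, & \eta\leq0,\\
N, & \eta>0\text{ and }D\geq h+\Delta,\\
\infty, & D<h+\Delta .
\end{cases}
\]
\end{theorem}
\begin{proof}
The cases are disjoint, since $\eta\leq0$ gives $D\geq E+(N-2)\Delta\geq h+\Delta$.

\textbf{Lower bounds:} As in \cite[Thm.~4.1]{azar}, place the decoy at the end farther from the online turret at time $t_1$. By symmetry this end is $\theta$. Then $s\geq t_1+h$, so the decoy cannot be captured if $D<h+\Delta$.

If $\eta>0$, take $b=s+2h+2\Delta-D-\epsilon$, with $0<\epsilon\leq\eta$ small enough for \eqref{eq:burst}. The first offline lock on the burst then starts at
\begin{align*}
b+D-(N-1)\Delta&=s+2h-(N-3)\Delta-\epsilon\\
&\geq t_1+E+2h .
\end{align*}
So the offline turret can capture the decoy at time $t_1+E$ and still cross in time for the burst. This gives $c(\mathcal P)\geq N$. The case $\eta\leq0$ is covered by Theorem~\ref{thm:limit}.

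\textbf{Upper bounds:} Let $D\geq h+\Delta$, and consider the following algorithm. The turret rests at $0$ until time $t_1$ and captures intruder $1$ as early as possible. It then returns toward $0$ at full speed, stopping there. As soon as intruder $1$ is captured and intruder $N$ is released, it turns to $\theta_N$ and captures intruder $N$ if it can.

The first capture occurs at a time
\[
f\leq t_1+\max\{h+\Delta,E\}\leq t_1+D .
\]
It therefore always succeeds, and $c(\mathcal P)\leq N$.

Now let $\eta\leq0$, so that $f\leq t_1+E+(N-2)\Delta$. Since $N/2\leq N-1$, it suffices to show that the algorithm captures two intruders whenever the offline turret captures all $N$. Put $\delta=|\theta_1-\theta_N|/\omega$. All offline captures lie in $[t_1+E,\,t_N+D]$. Between the first and the last, there are $N-1$ locks and at least $\delta$ time units of turning. Hence
\begin{equation}\label{eq:slack}
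t_N+D\geq t_1+E+(N-1)\Delta+\delta\geq f+\delta+\Delta .
\end{equation}

The online turret reaches $\theta_N$ by time $\max\{f+\delta,\,t_N+h\}$. This is clear if $t_N\leq f$, or if $t_N>f$ and its heading at time $t_N$ is within $\theta$ of $\theta_N$. In the remaining case, that heading and $\theta_N$ have opposite signs, so the turret has been turning toward $\theta_N$ at full speed since time $f$. By \eqref{eq:slack} and $D\geq h+\Delta$, it arrives by time $t_N+D-\Delta$ and captures intruder $N$.
\end{proof}

\begin{remark}[Full rotation]\label{rem:circle}
Let $\theta=\pi$ and let the turret rotate freely. Antipodal headings are then only $h$ apart in time. The proof of Theorem~\ref{thm:limit}, with the decoy and the burst at antipodal angles, gives $c(\mathcal P)\geq N-1$ when
\[
D<h+2\Delta,\qquad D-E\geq(N-2)\Delta .
\]

The larger range \eqref{eq:regime}, which \cite{turret} also asserts in this case, does not suffice. Take $N=3$, $r=1$ and $D=\frac74h+2\Delta$, so that \eqref{eq:regime} holds. Measure time from $t_1$. Until time $h/4$, turn toward intruder $1$ along the shorter arc without locking.

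If $t_2>h/4$, continue and capture intruder $1$ by time $h+\Delta$. Then capture intruder $2$ by time $\max\{h+\Delta,t_2\}+h+\Delta\leq t_2+D$.

If $t_2\leq h/4$, the heading at time $h/4$ and the two intruders cut the circle into arcs with turning times $x+y+z=2h$, where $x\leq y$ belong to the arcs adjacent to the heading. Both intruders can be visited in turning time $x+\min\{z,h\}\leq\frac32h$, because either $x\leq h/2$ or $x+z=2h-y<\frac32h$. So both are captured by time $D$.

Thus the first two intruders are always captured, and $c(\mathcal P)\leq\frac32<N-1$.
\end{remark}

\subsection{Online Algorithms}
Write
\[
e_j=t_j+E-\Delta,\qquad \ell_j=t_j+D-\Delta .
\]
An online turret at heading $\theta_j$ can lock on $j$ successfully exactly during $[\max\{t_j,e_j\},\,\ell_j]$. Both algorithms below turn at full speed whenever they are not locked, and pass over any intruder outside this interval. Consequently, \emph{in a run with fewer than $m$ captures, the turret stands still for a total time of at most}
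\[
g=(m-1)\Delta .
\]
This is the only estimate on service times that we need.

\subsubsection{\textbf{Sweeping Turret (SiT)}}
The turret sweeps back and forth between $-\theta$ and $\theta$. It leaves a heading only when no intruder there can be locked on. If $\theta=\pi$ and rotation is free, it circles in one direction instead. Let $a=2$ in this case and $a=4$ otherwise. From any starting heading, every heading is reached within $ah$ time units of turning.

\begin{theorem}\label{thm:sit}
Let $m\geq1$ be an integer with $D\geq ah+m\Delta$ and $D-E\geq ah+(m-1)\Delta$. On any input with $n$ intruders, SiT captures at least $\min\{m,n\}$. In particular, $c_{SiT}=1$ if these inequalities hold with $m=N$.
\end{theorem}
\begin{proof}
Suppose that SiT makes fewer than $m$ captures. Fix an intruder $j$ and let $u=\max\{t_j,e_j\}$. The turret leaves heading $\theta_j$ at some time in $[u,\,u+ah+g]$, and $u+ah+g\leq\ell_j$ by hypothesis. By then it must have captured $j$. So all $n$ intruders are captured.
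\end{proof}

For $m=N$ this is the regime of \cite[Thm.~IV.3]{turret}. That theorem requires the second inequality when $E\geq\Delta$ and the first when $E<\Delta$, and in each case the required one implies the other.

\subsubsection{\textbf{Dynamically Project and Capture (DPaC)}}
Epoch $k$ starts at time $T_k$ with heading $0$, and $T_1=0$. Among the intruders that are present at $T_k$, have angle in $[0,\theta]$ and have not been listed before, the algorithm lists
\begin{align*}
R_k&=\{j: e_j\leq T_k\},\\
R_k'&=\{j: T_k<e_j\leq T_k+h+|R_k|\Delta\}.
\end{align*}
It lists $L_k$ and $L_k'$ in the same way for angles in $[-\theta,0)$. These are the sets of \cite{turret}, because $e_j\leq T_k+x$ says that the radius of $j$ at time $T_k$ is at most $r+(x+\Delta)v$.

If $|R_k|+|R_k'|\geq|L_k|+|L_k'|$, the turret serves $R_k$ on an outward leg to $\theta$, and serves $R_k'$ on the return leg to $0$. Otherwise it does the same on the other side. As in \cite{turret}, the intruders listed on the rejected side are given up.

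\begin{theorem}\label{thm:dpac}
Let $m\geq1$ be an integer with
\begin{equation}\label{eq:dpac}
D\geq3h+m\Delta,\qquad D-E\geq2h+(m-1)\Delta .
\end{equation}
On any input with $n$ intruders, DPaC captures at least $\min\{m,n/2\}$. In particular, it is $2$-competitive if \eqref{eq:dpac} holds with $m=\lceil N/2\rceil$.
\end{theorem}
\begin{proof}
Suppose that DPaC makes fewer than $m$ captures. We show that every intruder is listed, and is captured if its side is chosen in that epoch. Since the larger side is always chosen, at least $n/2$ intruders are then captured.

Fix an intruder $j$, say with $\theta_j\geq0$. Let $k$ be the first epoch with $t_j\leq T_k$ and $e_j\leq T_k+h+|R_k|\Delta$. It exists because $T_k\to\infty$. By \eqref{eq:dpac},
\[
\ell_j\geq t_j+3h+g,\qquad \ell_j\geq e_j+2h+g .
\]
If $k>1$, then $t_j>T_{k-1}$ or $e_j>T_{k-1}+h$, and either way $\ell_j>T_{k-1}+3h+g$. If $k=1$, then $\ell_j\geq3h+g$. In both cases the outward leg of epoch $k$ ends by time $\ell_j$. Hence $j$ is still present at $T_k$ and is listed.

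Suppose that its side is chosen. If $j\in R_k$, it is captured on the outward leg. This applies to every member of $R_k$, so the return leg starts at time $T_k+h+|R_k|\Delta\geq e_j$. If $j\in R_k'$, then $e_j>T_k$, so the return leg ends by time $T_k+2h+g<\ell_j$. Thus $j$ is captured on the return leg.
\end{proof}

For $m=\lceil N/2\rceil$, condition \eqref{eq:dpac} is the regime of \cite[Thm.~IV.7]{turret}. That theorem requires both inequalities when $E\geq\Delta$. When $E<\Delta$ it requires only the first, which then implies the second.

\begin{remark}
In this regime $c_{DPaC}$ equals $2$. To see this, take $t_1\geq h+\Delta$ and two intruders.

If $D-E>\Delta$, release them together at angles $\pm\alpha$, where $0<2\alpha/\omega\leq D-E-\Delta$ and $\alpha\leq\theta$. The offline turret captures both. DPaC lists them in the same epoch and gives one up.

If $D-E\leq\Delta$, release both at angle $\theta$, with $t_2=t_1+\Delta-(D-E)$. Capturing both is possible, but only with a first lock at exactly time $e_1$. Before its first lock, DPaC is at $\theta$ only at odd multiples of $h$. So it loses an intruder if $t_1$ is chosen such that $e_1$ is not one of these times.
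\end{remark}

\subsection{Numerical Observations}
Consider the values $N=40$, $\omega=1$, $\theta=\pi/4$, $\Delta=0.01$ and $r=1$ used in \cite[Fig.~4]{turret}, and take $\rho=0.5$. Up to rounding, \eqref{eq:regime} is $0.314<v\leq1.316$. Here $\eta=\pi/4-0.37>0$. By Theorem~\ref{thm:exact}, the optimal ratio is $40$ up to $v\approx0.629$ and infinite beyond that speed, so it never equals $N-1$.

If the range is reduced to $r=0.7$, then \eqref{eq:regime} becomes $0.314<v\leq0.526$, again up to rounding. Now $\eta<0$ throughout, and the optimal ratio is exactly $39$.

\section{Conclusion and Future Directions}\label{sec:conc}
For deterministic algorithms and a turret without full rotation, one decoy and one burst prove the fundamental limit of \cite{turret} on its whole speed range. Together with an algorithm that serves only the first and the last intruder, they also determine the optimal ratio there. The guarantees for SiT and DPaC both follow from bounding the total time for which the turret stands still.

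We have not determined the optimal ratio between the regimes \eqref{eq:dpac} and \eqref{eq:regime}. The exact ratio for a freely rotating turret and the power of randomization are also left for future work.

\end{document}
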